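# INDUCTION OF DETERMINATE CLAUSES WITHOUT A BOUND ON DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muggleton and Feng made the relative least general generalisation (rlgg) practical by bounding the depth $i$ and the degree $j$ of determinate clauses. The need for the first bound is well understood. We ask whether the second is needed. Without it the rlgg can be exponentially long, and its cover is coNP-hard to decide. We show that the number of examples it requires nevertheless obeys a bound of the original form, with $j$ replaced by an "effective degree" of the background knowledge. For predicates with at most $N$ facts the effective degree is at most $\log_2(N+1)$, whatever their arity. Determinate clauses of fixed depth, with arbitrary degree and arbitrary function symbols, can then be learned from positive examples in quasi-polynomial time. The time is polynomial when the effective degree is bounded. Our count of examples is exact on Boolean data, and the exponent of the running time is nearly optimal under a lattice assumption.

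## 1 Introduction

Suppose that a learner has to discover which duty rotas are acceptable. The background predicate `one` says that exactly one member of a team is on duty, and the target is a clause such as the last one below.

```
one(1,0,0,0).   one(0,1,0,0).   one(0,0,1,0).   one(0,0,0,1).

rota(A,B,C,D,E,F) ← one(A,B,C,D), one(C,D,E,F).
```

Muggleton and Feng's GOLEM [13] would construct the $ij$-determinate part of Plotkin's rlgg [15] of the positive examples. Theorem 13 of [13] bounds its length by $O((tfm)^{j^i})$, where $t$ counts terms in the head, $f$ counts places in the facts and $m$ counts predicates. The degree $j$ is the number of terms needed to determine a literal.

For teams of size $w$ the predicate `one` has only $w$ facts, but no argument is determined by fewer than $w-1$ others. The bound is therefore exponential in $w$, and the rlgg can indeed be exponentially long. Yet the problem is easy. Each literal is a linear equation in the arguments of the head, so at most $t+1$ examples carry all the information.

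Is this an accident of the predicate `one`, or can the bound on degree be dispensed with in general? We prove the following.

- **Examples.** Theorem 13 of [13] has a counterpart in which examples are counted instead of literals, and $j$ is replaced by an effective degree $\delta$. For `one` we can take $\delta=2$. For any predicates with at most $N$ facts each we can take $\delta=\lfloor\log_2(N+1)\rfloor$.
- **Learning.** An algorithm which never consults the background knowledge learns any determinate clause of depth $i$ with at most $t+(tN+1)^{\delta^i}$ mistakes.
- **Exactness.** The exponent $\delta^i$ cannot be lowered for the rlgg. Under a lattice assumption no algorithm does much better in the worst case.
- **Representation.** These results cannot be obtained by selecting a conjunction from a polynomial list of candidate tests, however the list is chosen.

Earlier theory has concentrated on depth. Džeroski, Muggleton and Russell [8] and Cohen [6] proved learnability results for function-free determinate clauses of constant depth, and Kietz [12] and Cohen [5] showed that learning becomes hard when the depth grows. The positive results fix the arity of the background predicates and are exponential in it. So are Khardon's query algorithms [11]. We know of no earlier subexponential bound for unrestricted degree.

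Two ingredients come from elsewhere. The interpolation argument of lemma 9 is due to Hanneke, Meng, Moran and Shaeiri [9], following Smolensky [18] in the Boolean case. Chen, Jansen and Pieterse [4] use separating polynomials of low degree to bound the number of independent constraints in a constraint problem. Together these ideas handle a single layer of function-free tests. For that setting, bounds independent of the domain are known for relations with an Abelian extension [3]. What is new here is the passage through layers of computed terms, with function symbols and without dependence on the number of facts, together with the resulting learner and the matching lower bounds.

## 2 Determinate least general generalisations

### 2.1 Modes and clauses

The background $M$ is a finite set of ground atoms, called facts, such as the $h$-easy model of a generative program [13]. Examples are ground atoms with a common predicate symbol. A *place* is a path from the predicate symbol of an atom to one of its subterms. We assume that each predicate has at most $N\ge3$ facts, containing at most $f\ge2$ distinct places between them.

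**Definition 1** *A mode is an atom $P$ with a list $Y_1,..,Y_a$ of distinct variables of $P$, its inputs. Its degree is $a$. If $P\theta\in M$ then $(Y_1\theta,..,Y_a\theta)$ is the key of that fact. $T(P)$ is the set of keys, and $U(P)$ is the set of keys which belong to exactly one fact.*

A set of permitted modes is fixed throughout.

**Definition 2** *A clause of depth $i$ has a head $A$ and a body divided into $i$ layers of calls. A call is a literal $B=P\sigma$ labelled with a permitted mode $P$. Each input term $Y_k\sigma$ must occur in $A$ or in an earlier layer, and one such occurrence is designated its source. The clause covers $e$ if there is a $\theta$ with $A\theta=e$ and $B\theta\in M$ for every call. It accepts $e$ if, for some such $\theta$, the key of every $B\theta$ lies in the corresponding $U(P)$.*

Thus a clause accepts an example when it covers it determinately. The count in [13] is over modes with $j$ input places, and mode declarations give other finite sets of modes. Permitting all modes gives all determinate clauses, since a literal can serve as its own mode with its previously bound variables as inputs.

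Recall that the rlgg of $E=\{e_1,..,e_n\}$ has head $lgg(e_1,..,e_n)$. Its body contains $lgg(b_1,..,b_n)$ for all facts $b_1,..,b_n$ with a common predicate. Let $\theta_l$ be the substitution which maps each of these lggs to its $l$th argument.

**Definition 3** *The determinate rlgg $R_i(E)$ has the head of the rlgg. For $r=1,..,i$, layer $r$ consists of all calls whose literal is in the body of the rlgg, whose input terms occur in the head or an earlier layer, and whose key under each $\theta_l$ lies in $U(P)$.*

By construction $R_i(E)$ accepts every member of $E$. It is the least general clause of depth $i$ which does so.

**Theorem 4** *If a clause $C$ of depth $i$ accepts every member of $E$, then $C$ $\theta$-subsumes $R_i(E)$.*

**Proof.** Let $\tau_l$ witness that $C$ accepts $e_l$, and let $\sigma$ map each variable $X$ to $lgg(X\tau_1,..,X\tau_n)$. Then $s\sigma=lgg(s\tau_1,..,s\tau_n)$ for every term or atom $s$ of $C$. So $\sigma$ maps head to head. By induction on $r$, it maps each call in layer $r$ of $C$ to a call in layer $r$ of $R_i(E)$ with the same mode and keys. □

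We measure the need for examples as follows, adapting the chain length of [2].

**Definition 5** *A sequence of examples $e_1,..,e_n$ is a chain if for every $k\ge2$ some clause of depth $i$ accepts $e_1,..,e_{k-1}$ but not $e_k$. We write $\beta$ for the greatest length of a chain whose first member has at most $t$ places, where $t\ge1$.*

When $R_i$ is built incrementally, the first example and those which are not covered on arrival form a chain.

### 2.2 How a clause fails

Fix an example $e_1$. An *address* describes how to compute a term from an example $\omega$.

- An address of level 0 is a place of $e_1$. Its value is the subterm of $\omega$ at that place, or a special constant $\bot$ if there is none.
- An address of positive level has the form $u=(P,u_1,..,u_a,\pi)$. Here $P$ is a permitted mode of degree $a$, the $u_k$ are addresses, and $\pi$ is a place in the facts of the predicate of $P$. Its level is the least positive integer exceeding the levels of the $u_k$. It is defined at $\omega$ when the $u_k(\omega)$ are defined and form a key in $U(P)$. Its value is then the subterm at $\pi$ of the fact with that key, or $\bot$.

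**Lemma 6** *Let $C$ have depth $i$, and accept every member of a set $E\ni e_1$ but not $e$. Then one of the following holds, for addresses which are defined throughout $E\cup\{e\}$.*

*a) For some mode $P$ and addresses $u_1,..,u_a$ of level less than $i$, the tuple $(u_1(\omega),..,u_a(\omega))$ is in $U(P)$ for all $\omega\in E$ but not for $\omega=e$.*

*b) For some $u$ of level at most $i$, the values of $u$ on $E$ share an outermost symbol which $u(e)$ lacks.*

*c) For some $u,v$ of level at most $i$, $u=v$ on $E$ but $u(e)\ne v(e)$.*

*If $e$ is an instance of the head of $C$, then in b) and c) we may take $u$ to have positive level.*

**Proof.** Give every occurrence of a term in $C$ an address. In the head this is its place. At place $\pi$ of a call with mode $P$ it is $(P,u_1,..,u_a,\pi)$, where the $u_k$ are the addresses of the sources. If $\theta$ witnesses that $C$ accepts $\omega$, then by induction on layers the address of each occurrence of $s$ has value $s\theta$ at $\omega$.

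If the sources of some call fail to form a key in $U(P)$ at $e$, then such a call in the earliest possible layer gives a). Otherwise every call finds a fact at $e$. Suppose that each function symbol of $C$, constants included, is the outermost symbol of the value at its address, and that all occurrences of each variable have equal values. These values then define a substitution by which $C$ accepts $e$. So one of these conditions fails, giving b) or c). If $e$ is an instance of the head, the failure cannot concern occurrences in the head alone. □

## 3 The effective degree of background knowledge

Degree asks for a fixed set of columns which determines every row of a table. We shall need only that, in every subtable on sufficiently many columns, some entry of some row is determined by the rest of that row.

**Definition 7** *A $k$-cube is a finite non-empty set $Q$ of $k$-tuples such that, for each $x\in Q$ and each column, another member of $Q$ differs from $x$ in that column only. The effective degree of a mode $P$ is the largest $k$ such that some $k$-cube lies, apart from at most one point, in the projection of $T(P)$ onto $k$ of its columns.*

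These cubes are the pseudo-cubes which define the dimension of Daniely and Shalev-Shwartz [7].

**Theorem 8** *The effective degree of a mode is at most its degree, and at most $\log_2(N+1)$. If every key differs from one fixed tuple in at most $r$ columns, it is at most $r+1$.*

**Proof.** The first bound is immediate. The first column of a $k$-cube takes at least two values, and fixing either leaves a $(k-1)$-cube. So a $k$-cube has at least $2^k$ points, which gives the second bound.

For the third, start anywhere in the cube and move along each column in which the current point agrees with the fixed tuple. This reaches a point which differs from it in all $k$ columns. A neighbour of that point differs in at least $k-1$. One of the two lies in the projection of $T(P)$, so $k-1\le r$. □

From now on $\delta\ge2$ is an integer bounding the effective degree of every permitted mode, and $D=\delta^i$. The choice $\delta=\lfloor\log_2(N+1)\rfloor$ is always available. Call a real function of tuples *$d$-local* if it is a sum of functions each depending on at most $d$ columns.

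**Lemma 9** (after [9]) *Let $P$ be a permitted mode of degree $a$ and $y$ any $a$-tuple. Every real function on $T(P)\cup\{y\}$ is the restriction of a $\delta$-local function.*

**Proof.** Let $S$ be the projection of $T(P)\cup\{y\}$ onto $k>\delta$ columns. We claim that every function on $S$ is $(k-1)$-local. Otherwise some non-zero $\lambda:S\to\mathbb R$ is orthogonal to all $(k-1)$-local functions. Then $\lambda$ sums to zero on each subset of $S$ obtained by fixing $k-1$ columns. Its support is therefore a $k$-cube, contrary to the choice of $\delta$. Apply the claim repeatedly, starting with all $a$ columns. □

## 4 The number of examples

### 4.1 A bound independent of the number of facts

At depth $i$ there can be exponentially many addresses. We show that, suitably encoded, they span a space of small dimension.

**Theorem 10** *If there are $m$ permitted modes, of any degrees, then*
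$$\beta\le(4tmf^3)^{\delta^i}.$$

**Proof.** Let $e_1,..,e_n$ be a chain. Modes without keys play no part, so every mode has at most $f$ inputs. Let $\Sigma$ consist of $\bot$ and all subterms of the facts and of $e_1,..,e_n$. For $c\in\Sigma$ let $[c]$ be the corresponding unit vector of $\mathbb R^\Sigma$. Any function of $(x_k)_{k\in J}\in\Sigma^J$ extends to a multilinear map of the vectors $[x_k]$. Below, $J$ ranges over the sets of at most $\delta$ inputs of a mode.

*Encoding the facts.* Apply lemma 9 to each coordinate of $\mathbb R^\Sigma$. For each $P$ and $\pi$ this gives multilinear maps $F_{P,\pi,J}$ such that
$$\sum_J F_{P,\pi,J}([x_k]:k\in J)=[c] \qquad (1)$$
whenever $x\in U(P)$ and $c$ is the value at $\pi$ of the fact with key $x$.

For each $y\in\Sigma^a\setminus U(P)$, lemma 9 also gives a $\delta$-local function which is 0 on $U(P)$ and 1 at $y$. A real vector space is not a finite union of proper subspaces, so some linear combination of these functions is non-zero at every such $y$. Hence there are multilinear forms $G_{P,J}$ such that, for all $x\in\Sigma^a$,
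$$\sum_J G_{P,J}([x_k]:k\in J)=0\iff x\in U(P). \qquad (2)$$
The maps $F$ and $G$ do not depend on which addresses supply the inputs.

*Encoding the addresses.* For each address $u$ define a total function $\hat u:\{e_1,..,e_n\}\to\mathbb R^\Sigma$. At level 0 put $\hat u(\omega)=[u(\omega)]$. For $u=(P,u_1,..,u_a,\pi)$ put
$$\hat u(\omega)=\sum_JF_{P,\pi,J}(\hat u_k(\omega):k\in J).$$
By (1) and induction, $\hat u(\omega)=[u(\omega)]$ wherever $u$ is defined.

Let $W_r$ be the span of the functions $\hat u$ of level at most $r$, and let $w_r$ be its dimension. Then $w_0\le t$. By multilinearity, $W_r$ lies in the span of $W_0$ and the functions obtained by applying some $F_{P,\pi,J}$ to members of a fixed basis of $W_{r-1}$. For given $P$ and $\pi$, the set $J$ and the basis members can be chosen in at most $\sum_{k\le\delta}(fw_{r-1})^k\le(1+fw_{r-1})^\delta$ ways. Thus
$$w_r\le t+mf(1+fw_{r-1})^\delta. \qquad (3)$$

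*Encoding the failures.* Fix linear forms $\alpha,\alpha'$ on $\mathbb R^\Sigma$ with the following properties. First, $\alpha[c]=\alpha[c']$ exactly when $c,c'$ have the same outermost symbol. Second, $\alpha'[c]=\alpha'[c']$ exactly when $c=c'$.

For $l\ge2$, lemma 6 yields a function $g_l$ which vanishes at $e_1,..,e_{l-1}$ but not at $e_l$. In case a) it is $\sum_JG_{P,J}(\hat u_k:k\in J)$, by (2). In case b) it is $\alpha\hat u$ minus a constant. In case c) it is $\alpha'(\hat u-\hat v)$. Put $g_1=1$.

The functions $g_1,..,g_n$ are linearly independent, since their matrix of values is triangular with non-zero diagonal. They lie in the span of $1$, $\alpha W_i$, $\alpha'W_i$ and the forms $G_{P,J}$ applied to basis members of $W_{i-1}$. Therefore
$$n\le1+2w_i+m(1+fw_{i-1})^\delta .$$

Put $z_0=2ft$ and $z_r=2mf^2z_{r-1}^\delta$. By (3) and induction $1+fw_r\le z_r$, so $n\le2z_i$. Since $\delta\ge2$ we have $2mf^2z_r\le(2mf^2z_{r-1})^\delta$. Hence $n\le(2mf^2z_0)^{\delta^i}=(4tmf^3)^{\delta^i}$. □

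Theorem 12 below gives a second bound, which involves $N$ but holds when all modes are permitted.

### 4.2 Clause reduction

Either bound shows that a very long rlgg is almost entirely redundant.

**Corollary 11** *Let $E$ be a finite non-empty set of examples with at most $t$ places each.*

*a) For some $E'\subseteq E$ with $|E'|\le\beta$, the clauses $R_i(E')$ and $R_i(E)$ $\theta$-subsume each other.*

*b) Some subclause of $R_i(E)$ with at most $2f^i\beta$ calls accepts the same atoms as $R_i(E)$.*

*c) For any distribution on such examples, the determinate rlgg of $n\ge1$ independent examples fails to cover a further one with probability at most $\beta/(n+1)$.*

**Proof.** a) Let $E'$ be a chain in $E$ which cannot be extended within $E$. Then $R_i(E')$ accepts all of $E$, and $R_i(E)$ accepts all of $E'$. Apply theorem 4 twice.

b) Start with the head alone. Suppose that the current subclause accepts an atom $b_k$ which $R_i(E)$ does not. The failure found in lemma 6 involves at most two calls. Add these, the calls containing their sources, and so on down to the head. This adds at most $2(1+f+..+f^{i-1})\le2f^i$ calls, and the new subclause does not accept $b_k$. It does accept $E$ and every $b_l$ chosen later. So after $s$ steps $e_1,b_s,..,b_1$ is a chain, and $s<\beta$.

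c) Among $n+1$ examples, those not covered by $R_i$ of the other $n$ form a chain in any order. There are at most $\beta$ of them, and the claim follows by symmetry. □

## 5 A learning algorithm

The following algorithm is given only $N$ and $D$. It keeps a list $E$ of positive examples, whose first member $e_1$ has $t$ places. Call a place of $e_1$ *active* if it takes at most $N$ different values on $E$, counting $\bot$ as a value. Define
$$\kappa(\omega,\omega')=(1+\text{the number of active places at which }\omega,\omega'\text{ agree})^{\min(D,t)}.$$

```
Let E be empty.
FOR each example e
    Predict positive if and only if
        E is non-empty, and
        e is an instance of lgg(E), and
        the matrix κ has the same rank on E ∪ {e} as on E.
    IF e is positive but was predicted negative THEN append e to E.
```

Each step takes time polynomial in $|E|$ and the size of the examples.

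**Theorem 12** *Let any set of modes be permitted. If a clause $C$ of depth $i$ accepts all the positive examples, then it accepts every atom which the algorithm predicts to be positive. The algorithm stores at most*
$$t+\sum_{k\le D}\binom tkN^k\;\le\;t+(tN+1)^{D}$$
*examples. The same number bounds $\beta$.*

**Proof.** *The rank test.* Let $\Omega=E\cup\{e\}$, and let $V_d$ be the space of functions on $\Omega$ which are $d$-local in the values at active places. The product of members of $V_d$ and $V_{d'}$ lies in $V_{d+d'}$.

Let $\phi(\omega)$ have one coordinate equal to 1, and a coordinate indicating whether $\omega$ has value $c$ at $\pi$ for each active $\pi$ and each $c$. Then $\kappa$ is the Gram matrix of the vectors $\Phi(\omega)=\phi(\omega)^{\otimes\min(D,t)}$, whose coordinates span $V_D$. The two ranks differ exactly when $\Phi(e)$ is outside the span of $\Phi(E)$. This happens exactly when some $g\in V_D$ vanishes on $E$ but not at $e$.

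*Computed terms.* Let $u$ be an address of level at most $r$ which is defined throughout $\Omega$, and which is either an active place or of positive level. We claim that every real function of the value of $u$ lies in $V_{\delta^r}$.

This is clear for active places. Let $u=(P,u_1,..,u_a,\pi)$. Any $u_k$ of level 0 is active, since its values lie in a column of $U(P)$, which has at most $N$ rows. A function of $u$ is a function of the key $(u_1,..,u_a)$. By lemma 9 it is a sum of products of at most $\delta$ functions of single $u_k$. By induction each factor lies in $V_{\delta^{r-1}}$, which proves the claim.

*Soundness.* Suppose that $C$ accepts $E$ but not $e$, and that $e$ is an instance of $lgg(E)$. Then $e$ is an instance of the head of $C$. We find the required $g$ in each case of lemma 6.

In case a), let $y$ be the tuple obtained at $e$. The indicator of $y$ on $U(P)\cup\{y\}$ is $\delta$-local by lemma 9. Those $u_k$ which have level 0 are active as before. So the composition of this indicator with $u_1,..,u_a$ lies in $V_D$.

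In case b), take the indicator of $u(\omega)=u(e)$.

In case c), take the indicator of $u(\omega)=u(e)$ minus the indicator of $v(\omega)=u(e)$. If $v$ has level 0 it is active, since it agrees on $E$ with $u$, and $u$ takes at most $N$ values.

In each case $e$ is predicted negative.

*Counting.* Let $e_1,..,e_n$ be the stored examples. The number of places in an atom minus its number of distinct variables is non-negative, and falls under strict generalisation [17]. So at most $t$ of $e_2,..,e_n$ failed the lgg test. Each of the others, $e_l$, has a function $g_l$ from the rank test.

At each place of $e_1$, give the first $N$ distinct values seen in $e_1,..,e_n$ the codes $1,..,N$, and give all other values the code 0. If a place was active when $e_l$ arrived, this coding is injective on its values in $e_1,..,e_l$. So on these examples $g_l$ agrees with a $D$-local function of the code vector in $\{0,..,N\}^t$. Together with the constant 1 for $e_1$, these functions are linearly independent by triangularity. The space of $D$-local functions on $\{0,..,N\}^t$ has dimension $\sum_{k\le D}\binom tkN^k$, which gives the bound.

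Finally, if a chain is presented as a sequence of positive examples, soundness shows that every member is stored. □

**Corollary 13** *Fix $i$. Clauses of depth $i$ which are determinate on their positive examples, with no restriction on degree, arity or function symbols, are PAC-learnable from positive examples. The time is polynomial in $(tN)^{\delta^i}$ and the usual accuracy and confidence parameters, where $t$ bounds the size of an example. It is polynomial when the effective degree is bounded, and quasi-polynomial always.*

**Proof.** Apply the standard conversion of a mistake-bounded learner into a PAC learner [1]. The hypothesis never errs on a negative example, so only positive examples are needed to test it. The last statement follows from theorem 8. □

Since the algorithm does not read $M$, it is enough that suitable background predicates exist. They need be neither supplied nor invented.

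For instance, suppose that a body, determinate or not, splits into groups of at most $k$ literals, where different groups share only head variables. Each group is equivalent to a single literal on its head variables, for a new predicate with at most $N^k$ facts. So for fixed $k$, local clauses in the sense of Cohen [5] are also learnable in quasi-polynomial time at unbounded arity.

## 6 Lower bounds

### 6.1 The exponent is exact

**Theorem 14** *Let the examples be the atoms $p(x_1,..,x_t)$ with $x\in\{0,1\}^t$. Every chain has length at most $\sum_{k\le D}\binom tk$. For a background with $2^\delta$ facts and one mode, there is a sequence of exactly this length in which no later example is covered by $R_i$ of its predecessors.*

**Proof.** In the proof of theorem 12 all places are now active. A failure of the lgg test is witnessed by a function $x_k$, $1-x_k$ or $x_k-x_l$. So all the witnesses, including the constant 1, are linearly independent multilinear polynomials of degree at most $D$. This gives the upper bound.

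For the lower bound take the facts $and(y_1,..,y_\delta,z)$, where $z$ is the conjunction of the bits $y_k$. Let the first $\delta$ arguments be the inputs. For a non-empty $S\subseteq\{1,..,t\}$ with $|S|\le D$, let $C_S$ be a complete $\delta$-ary tree of calls of depth $i$. Its leaves run through the head variables indexed by $S$, with repetitions, and its root has output 0. Identifying bit vectors with sets, $C_S$ accepts, and covers, exactly those $x$ which do not contain $S$.

List the sets of size at most $D$ in order of size. Then $C_S$ accepts all predecessors of $S$ and does not cover $S$. By theorem 4, neither does $R_i$ of those predecessors. □

It matters that $N$ counts ground facts. The $t$ non-generative unit clauses $nand(Y_1,..,Y_{k-1},0,Y_{k+1},..,Y_t)$ express every $C_S$ in one literal, and so give such a sequence of length $2^t$. In [13] generativity serves to keep the model finite. It is also what allows the bound on degree to be dropped.

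Over a bounded set of constants, large effective degree is always an obstacle.

**Theorem 15** *Let $M$ be function-free with $q$ constants. Let all modes be permitted, with largest effective degree $d\ge2$. Put $s=d$ if $q=2$, and $s=\lceil(d-1)/\log_2(dq^2)\rceil$ otherwise. Relative to some $M'\subseteq M$ there are, for each $t\ge2s$, $\lfloor t/s\rfloor^s$ examples with at most $t$ places, none of which is covered by $R_1$ of the others.*

**Proof.** We first find a predicate whose facts, projected onto $s$ arguments, include all but at most one point of a product $\prod_k\{c_k,c'_k\}$ with $c_k\ne c'_k$. Take a $d$-cube as in definition 7.

Let $q=2$. The exceptional point shares each of its entries with a neighbour, so the cube uses only the two constants. Having at least $2^d$ points, it is the full product.

Otherwise use Natarajan's lemma [14]. It says that a set of $d$-tuples over $q$ symbols has at most $(dq^2)^r$ members if no projection onto more than $r$ columns contains a product of two-element sets. Our projection has at least $2^{d-1}$ members, so there is such a product on $s$ columns.

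Name the constants so that the possibly missing point is $(c'_1,..,c'_s)$. Let $M'$ contain one fact for each other point of the product. Divide the head into $s$ blocks of $\lfloor t/s\rfloor$ arguments. For each choice $\gamma$ of one position per block, let $e_\gamma$ have $c'_k$ at the chosen position of block $k$ and $c_k$ elsewhere in that block.

Consider the call whose inputs are the head variables chosen by $\gamma$, with new variables in its other arguments. It accepts every $e_{\gamma'}$ with $\gamma'\ne\gamma$ and does not cover $e_\gamma$. Apply theorem 4. □

Consider a family of function-free backgrounds with boundedly many constants, closed under deletion of facts. By theorems 12 and 15, the rlgg of fixed depth needs only polynomially many examples over this family if and only if the effective degree is bounded.

### 6.2 Why the hypothesis is not the rlgg

**Theorem 16** *Let $M$ consist of the $w\ge2$ facts for `one` of width $w$, with a single mode in which every argument is an input. Let the examples be $p(x_1,..,x_w,0)$ with $x\in\{0,1\}^w$. Although the effective degree is at most 2, the following hold.*

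*a) $R_1$ of $w$ examples can contain $w!$ literals, none redundant under $\theta$-subsumption.*

*b) Given $E$ and $e$, it is coNP-hard to decide whether $R_1(E)$ covers $e$.*

*c) If the cover of every clause with one call is an intersection of sets from a fixed list, then the list has at least $(3/2)^w$ members.*

**Proof.** a) Take the unit vectors as examples. The head is $p(X_1,..,X_w,0)$, and every permutation of its variables gives a literal. These literals contain head variables only, so they are fixed by any substitution which fixes the head.

b) Take an instance $S_1,..,S_w$ of the NP-complete problem Exact Cover, in which the sets are distinct, non-empty and proper. For each element form the example recording which sets contain it. The head is again $p(X_1,..,X_w,0)$. A literal on these terms belongs to $R_1(E)$ exactly when the sets it lists form an exact cover. Every such literal fails on $p(0,..,0)$. So this example is covered exactly when there is no exact cover.

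c) For each $S\subseteq\{1,..,w\}$ one call, padded with zeros, covers $K_S=\{x:|x\cap S|=1\}$. For each of the $3^w$ disjoint pairs $(S,x)$, some listed set $L$ contains $K_S$ and omits $x$. For fixed $L$, the product $\{S:K_S\subseteq L\}\times\{x:x\notin L\}$ has no pair with $|x\cap S|=1$. Kaibel and Weltge [10] prove that any product of set families with this property contains at most $2^w$ disjoint pairs. So at least $3^w/2^w$ sets are listed. □

Part c) rules out the reduction to propositional conjunctions used in [8], even with freely chosen additional background knowledge.

### 6.3 Other algorithms

We use the exponential form of the learning with errors assumption, as stated by Vardi [19]. Let $q=n^2$ and $\ell=(n+1)\lceil\log_2q\rceil+2n$. Let $A\in\mathbb Z_q^{\ell\times n}$ and $s\in\mathbb Z_q^n$ be uniform. Let $\eta$ have independent discrete Gaussian entries of parameter $c\sqrt n$, for a large constant $c$. The assumption is that no algorithm running in time $2^{o(n)}$ distinguishes $(A,As+\eta)$ from uniform with advantage above $1/10$ for all large $n$.

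For $t\le N$, corollary 13 gives time $2^{O((\log N)^{i+1})}$. The next proof extends Vardi's reduction, which is based on Regev's encryption scheme [16], from one layer to $i$.

**Theorem 17** *Fix $i\ge1$. Under this assumption, determinate clauses of depth $i$ with $t\le N$ cannot be PAC-learned in time $2^{o((\log N/\log\log N)^{i+1})}$. This holds even if the learner is given $M$ and negative examples, and may output any hypothesis which can be evaluated in that time.*

**Proof.** Put $a=\lceil n^{1/(i+1)}\rceil+1$ and $N=a^iq^a$. Then $N=2^{o(n)}$ and $n=\Theta((\log N/\log\log N)^{i+1})$. The background has two predicates, each with at most $q^a$ facts. One adds $a$ residues modulo $q$. The other tests whether the sum of $a$ residues is within $q/4$ of zero.

Given $(A,b)$, generate examples as follows. Choose $\rho\in\{0,1\}^\ell$ and a bit $\mu$ uniformly. Pad $A^T\rho$ with zeros and cut it into $a^i-1$ blocks $x_k$ of length $a$. The example lists $b\cdot\rho+\mu\lfloor q/2\rfloor$ and the residues $-x_k\cdot z$ for all $k$ and all $z\in\mathbb Z_q^a$. It has at most $N$ arguments, and is labelled positive when $\mu=0$.

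Suppose that $b=As+\eta$. Since $\|\eta\|_1$ has expectation $O(n^{3/2}\log n)$, it is below $q/8$ with probability $1-o(1)$. The first argument and the $a^i-1$ arguments selected by the blocks of $s$ add up to $\eta\cdot\rho+\mu\lfloor q/2\rfloor$. So an $a$-ary tree of depth $i$, with the test at its root and additions elsewhere, labels every example correctly. A learner run with error and failure probability $1/10$ then predicts a new label with probability at least $0.81-o(1)$.

Suppose that $b$ is uniform. By the leftover hash lemma, $(A^T\rho,b\cdot\rho)$ is within $2^{-n}$ of being uniform and independent of $(A,b)$. A new label is then predicted with probability at most $1/2+o(1)$. A learner with the stated running time would distinguish the two cases in time $2^{o(n)}$. □

## 7 Conclusion

The two restrictions in $ij$-determination do different work. Depth limits what can be learned efficiently. Degree limits the length of the rlgg, but the number of examples is controlled by the effective degree, which ground background knowledge keeps logarithmic. Removing the bound on degree therefore costs at most quasi-polynomial time, provided that the learner may use hypotheses other than clauses.

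The converse in theorem 15 weakens as the number of constants grows. We do not know whether bounded effective degree remains necessary for polynomial behaviour when that number is unbounded.
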